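# How Many Clusters Does Cost-Robustness to Background Noise Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the cost-robustness guarantees of Ben-David and Haghtalab (2014) can be improved by allowing more than one garbage cluster. Consider a centroid-based objective with $k$ centers and an input with at most $z\ge k$ noise points, where $z$ is known and computation is unrestricted. We show that $k+2\sqrt{kz}$ clusters give cost-robustness with no loss, under no assumption on the clean data. The constant 2 is optimal as $z/k\to\infty$, as an exponential cost function shows. For every objective in the class, including $k$-means on the line, a deterministic algorithm needs $\sqrt{2kz}-k/2$ clusters to guarantee any bounded loss.

We also determine what fewer clusters can achieve when the clean data lie in $k$ balls of known radius. With $K$ clusters, where $2k+1\le K\le\sqrt{kz}/12$, the optimal loss is $\frac{k^2z}{K^2}\exp\big(-\Theta(\frac{K^3}{k^2z})\big)$ times the cost of a point at that radius, up to constant factors.

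## 1. Introduction

A dataset often contains points that belong to none of its clusters, and a clustering algorithm is not told which ones they are. A natural remedy is to give the algorithm spare clusters in which to put them. Ben-David & Haghtalab (2014) made this idea quantitative. They call the clean part $\mathcal I$ of an input $\mathcal X$ *$\beta$-cost-robust* if some of the output clusters together contain at least $|\mathcal I|$ points and cost at most $\beta$ more than the optimal $k$-clustering of $\mathcal I$.

They analyzed two ways of using spare clusters. Suppose that a point at distance $x$ from its center costs $g(x)$. Their $\delta$-Truncated paradigm adds one garbage cluster and loses at most $g(\delta)|\mathcal X\setminus\mathcal I|$. This requires that $\mathcal I$ lie in one ball, or in $k$ balanced and separated balls, that the noise be sufficiently scarce, and that $\delta$ match the scale of the data. Their $p$-Increased paradigm simply adds $p$ centers. It can lose an arbitrary amount when $p$ is below the number of noise points.

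What can be achieved between one spare cluster and one for each noise point? How much of the loss, and which of the assumptions, are unavoidable? We answer these questions with matching upper and lower bounds. The lower bounds apply to all algorithms, whatever their running time.

Let $z\ge k$ be a known bound on the number of noise points. In Section 4, we define paradigms that repeatedly peel off the cheapest part of the remaining data, and Section 5 states the robustness measure. In Section 6, we prove that $2\sqrt{kz}$ spare clusters remove the loss, together with all assumptions on radius, balance and separation. In Section 7, we prove that this order is necessary for every $g$, already for balanced and well-separated data on the line. We also show that the constant 2 cannot be improved for $g(x)=e^x-1$.

The same two sections treat smaller budgets, when $\mathcal I$ lies in $k$ balls of known radius $r$. Section 8 combines the bounds. As the number $K$ of clusters grows from $2k+1$, the optimal loss first has order $g(r)z(k/K)^2$. Near $K=(k^2z)^{1/3}$ it starts to fall exponentially in $K^3/(k^2z)$, and it vanishes at $K=\Theta(\sqrt{kz})$.

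## 2. Related Work

The measure we study is due to Ben-David & Haghtalab (2014), who were responding to the impossibility results of Ackerman et al. (2013) for a fixed number of clusters. Their negative results concern only the $p$-Increased paradigm. Later work studied the recovery of separated clusters under noise (Kushagra et al., 2016; 2017) and the breakdown of penalized $k$-means (Georgogiannis, 2016). We know of no earlier lower bound on cost-robustness that holds for all algorithms.

A second line of work seeks the cheapest clustering that discards a prescribed number of points (Cuesta-Albertos et al., 1997; Charikar et al., 2001). Constant-factor approximations are known (Krishnaswamy et al., 2018). So are faster methods that use extra centers, discard extra points, or assume large clusters (Bhaskara et al., 2019; Grunau & Rozhoň, 2022; Jiang & Zhou, 2026). In that problem, extra centers serve to save computation. Here one partition must compete with the optimum for *every* number of discarded points up to $z$, so extra clusters are needed even with unlimited computation.

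In this respect, the closest work is on incremental optimization. Mettu & Plaxton (2003) construct nested solutions that are good for every number of centers. Arulselvan et al. (2015) do so for every number of served clients in facility location. They bound a competitive ratio, whereas we count the clusters needed for ratio one or for a given additive loss.

Several of our tools have precedents. Removing cheap groups one at a time is the idea behind greedy set cover (Chvátal, 1979) and Greedy Capture (Chen et al., 2019). Our convex envelope expresses the Lagrangian link between outliers and penalties (Charikar et al., 2001). The rate $K^{-2}$ parallels the piecewise linear approximation of convex functions (Rote, 1992). The independent random partitions in Theorem 4 are modeled on the partition systems of Feige (1998).

## 3. Preliminaries

A dataset $\mathcal X$ is a multiset of $n$ points in a metric space $(E,d)$. Throughout, $g:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing and unbounded, with $g(0)=0$. The cost of a cluster $C$ is

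$$\Lambda(C)=\min_{\mu\in E}\sum_{x\in C}g(d(x,\mu)).$$

We assume that these minima are attained, as they are in finite and Euclidean spaces. The cost of a family of clusters is the sum of their costs. A singleton costs nothing, and removing points never increases a cost. A cluster containing two points at distance $D$ costs at least $g(D/2)$.

A *$K$-clustering* is a partition into at most $K$ clusters. The *$(k,g)$-centroid algorithm* $\mathcal A$ returns a cheapest $k$-clustering of its input, and we write $\Lambda_k(\mathcal I)=\Lambda(\mathcal A(\mathcal I))$. The choices $g(x)=x$ and $g(x)=x^2$ give $k$-medians and $k$-means.

The parameters $k,K,z$ are positive integers, with $z\le n$. For integers $u<v$, we write $(u,v]=\{u+1,\dots,v\}$.

## 4. Robustifying Paradigms

Both of our paradigms remove points in stages. We number the points in order of removal, with those never removed last, and call these numbers *positions*.

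**Definition 1** (Layered Peeling). *Given levels $0=v_0\le v_1<\dots<v_j\le n$, stage $i$ removes a set $D_i$ of $v_i-v_{i-1}$ remaining points that minimizes $\Lambda_k(D_i)$. It outputs the clusters of $\mathcal A(D_i)$. The points left at the end form a garbage cluster. We call $D_i$ the layer $(v_{i-1},v_i]$.*

The second paradigm spends only one cluster on each stage after the first.

**Definition 2** (Block Peeling). *Let $b\ge1$ be an integer such that $q=k(b-1)\le z$. First remove the layer $(0,n-z]$ as above. Then, $J=\lceil(z-q)/b\rceil$ times, remove a block $B$ of $b$ remaining points that minimizes $\Lambda(B)$, and output it as a cluster. The points left at the end form a garbage cluster.*

Since $q\ge b-1$, we have $z-q\le Jb\le z$. Thus there are enough points for all the blocks, and the garbage cluster has at most $q$ points.

Like the $\delta$-Truncated paradigm, these paradigms are defined through exact optimization. For Euclidean truncated $k$-means, that optimization is NP-hard even when $k=1$ (Kushagra et al., 2017). We claim efficiency only in one special case, noted after Theorem 1.

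## 5. Measures of Robustness

**Definition 3** (Cost-robustness). *Let $\beta\ge0$ and let $s\ge0$ be an integer. A set $\mathcal I\subseteq\mathcal X$ is $(\beta,s)$-cost-robust with respect to a clustering $\mathcal C$ of $\mathcal X$ if some $\mathcal C^*\subseteq\mathcal C$ satisfies*

$$\Big|\bigcup\mathcal C^*\Big|\ge|\mathcal I|-s\qquad\text{and}\qquad\Lambda(\mathcal C^*)\le\Lambda_k(\mathcal I)+\beta .$$

*We call $\mathcal C^*$ a witness, $\beta$ the loss and $s$ the slack.*

The case $s=0$ is Definition 5 of Ben-David & Haghtalab (2014). Positive slack corresponds to the usual permission to discard some extra points. It also clarifies the role of singleton clusters: they are free, so each can stand in for one unit of slack. The measure constrains only the number and cost of the covered points. It does not require recovering the partition $\mathcal A(\mathcal I)$.

**Definition 4** (Candidates). *A set $\mathcal I\subseteq\mathcal X$ is a $z$-candidate if $|\mathcal X\setminus\mathcal I|\le z$. It is a $(z,r)$-candidate if, in addition, it is covered by $k$ closed balls of radius $r>0$.*

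An algorithm sees $\mathcal X$ and the parameters, but not $\mathcal I$. A deterministic guarantee must therefore hold for all candidates with respect to a single output.

Two of our lower bounds rule out a much weaker property. For $M\ge1$, we say that $\mathcal C$ *$(M,s)$-serves* $\mathcal I$ if some subfamily, again called a witness, covers at least $|\mathcal I|-s$ points at cost at most $M(\Lambda_k(\mathcal I)+1)$. This permits both multiplicative and additive loss.

The next lemma compares one stage of peeling with an arbitrary solution.

**Lemma 1.** *Fix $\mathcal I\subseteq\mathcal X$ and at most $k$ centers. Let $c_1\le\dots\le c_{|\mathcal I|}$ be the costs of the points of $\mathcal I$ at their nearest centers. Suppose that any $u$ points have been removed from $\mathcal X$, and let $u<v\le|\mathcal I|$.*

*(a) Some set $D$ of $v-u$ remaining points has $\Lambda_k(D)\le c_{u+1}+\dots+c_v$.*

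*(b) If $v-u=k(b-1)+1$, some set $B$ of $b$ remaining points has $\Lambda(B)\le c_{v-b+1}+\dots+c_v$.*

*Proof.* At least $v-u$ of the $v$ cheapest points of $\mathcal I$ remain. Any $j$ of those $v$ points have total cost at most $c_{v-j+1}+\dots+c_v$. This proves (a). For (b), among $k(b-1)+1$ points, some $b$ share a center. □

## 6. Robustness of the Peeling Paradigms

### NO ASSUMPTIONS ON $\mathcal I$

**Theorem 1.** *For all $k$, $g$, $\mathcal X$ and $z$:*

*(a) Some clustering of $\mathcal X$ with at most $k+2\sqrt{kz}$ clusters makes every $z$-candidate $(0,0)$-cost-robust.*

*(b) For $1\le s\le z$, some clustering with at most $k+1+kz/s$ clusters makes every $z$-candidate $(0,s)$-cost-robust.*

*Proof.* Run Block Peeling. Let $\mathcal I$ be a $z$-candidate of size $m$, and apply Lemma 1 with the centers of $\mathcal A(\mathcal I)$, so that $\sum_i c_i=\Lambda_k(\mathcal I)$. The first layer costs at most $c_1+\dots+c_{n-z}$.

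Let $j\ge0$ be least with $n-z+jb\ge m-q$. Then $j\le J$. For $1\le i\le j$, minimality of $j$ gives

$$v_i:=n-z+(i-1)b+q+1\le m .$$

By Lemma 1(b), block $i$ costs at most $\sum_{u\in(v_i-b,v_i]}c_u$. These index intervals are disjoint. They lie above $n-z$ because $q\ge b-1$. Hence the first layer and the first $j$ blocks cost at most $\Lambda_k(\mathcal I)$, and they contain all positions up to $m-q$.

For (b), take $b=\lfloor s/k\rfloor+1$. Then $q\le s$ and $J\le z/b\le kz/s$.

For (a), take $b=\lceil\sqrt{z/k}\,\rceil$, so that $q\le\min\{z,\sqrt{kz}\}$ and $J\le\sqrt{kz}$. Detach the points in the last $q$ positions and make them singletons. This empties the garbage cluster and increases no cost. The witness above still contains all positions up to $m-q$, so adding the singletons brings it to at least $m$ points. There are at most $k+J+q$ clusters. □

Note that for $z=n$ the first layer is empty. If $E$ is finite, a cheapest block is found by trying each center with its $b$ nearest remaining points. In time polynomial in $n$ and $|E|$, we thus obtain at most $2\sqrt{kn}$ clusters with respect to which *every* subset of $\mathcal X$ is $(0,0)$-cost-robust.

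### RADIUS OF THE BALLS COVERING $\mathcal I$

For smaller budgets, the loss is governed by

$$Q=\frac{K^2}{k^2z}.$$

**Theorem 2.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $K\ge2k+1$ and $K(K+s)\le kz$. For all $g$, $r$ and $\mathcal X$, some $K$-clustering of $\mathcal X$ makes every $(z,r)$-candidate $(\beta,s)$-cost-robust, where*

$$\beta=C_0\,\frac{g(r)}{Q}\,e^{-c_0(K+s)Q}.$$

The proof uses two lemmas. The first reduces the problem to one about a monotone sequence of prices, and the second solves that problem.

We may assume that a $(z,r)$-candidate exists. Let $m_1$ be the largest size of one, and let $m_0=n-z$. Define

$$f(m)=\min\{\Lambda_k(\mathcal I):\mathcal I\subseteq\mathcal X,\ |\mathcal I|=m\}.$$

Let $\hat f$ be the greatest convex minorant of $f$ on $\{m_0,\dots,m_1\}$. Both functions are nondecreasing. They agree at the endpoints and wherever the slope of $\hat f$ changes. Set

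$$\theta_v=\min\{\hat f(v)-\hat f(v-1),\,g(r)\}\quad(m_0<v\le m_1),\qquad \varphi(v)=f(m_0)+\sum_{u=m_0+1}^{v}\theta_u .$$

The prices $\theta_v$ are nonnegative and nondecreasing, and $\varphi\le\hat f\le f$. A *cell* of a set $V$ of integers is an interval $(u,v]$ between consecutive elements of $V$.

**Lemma 2.** *Let $m_0\in V\subseteq\{m_0,\dots,m_1\}$. Layered Peeling can remove $\max V$ points, using at most $k(2|V|-1)$ clusters, so that:*

*(i) For $v\in V$, the first $v$ positions form a union of clusters of total cost at most $\varphi(v)$.*

*(ii) Each cell $(u,v]$ forms a union of clusters of total cost at most $(v-u)\theta_v$.*

*Proof.* For $v\in V\setminus\{m_0\}$, let $(v^-,v^+]$ be the maximal interval on which the price equals $\theta_v$. Either $v^-=m_0$, or the price strictly increases just after $v^-$. In the latter case, all prices up to $v^-$ are below $g(r)$, and the slope of $\hat f$ changes at $v^-$. In both cases, $\varphi(v^-)=f(v^-)$.

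Use the elements of $V$ and all the numbers $v^-$ as levels. For any level $v$, apply Lemma 1(a) to an optimal set of size $v$ and sum over the layers. This shows that the first $v$ positions cost at most $f(v)$.

We claim that for $v\in V\setminus\{m_0\}$, some $k$ centers give at least $v$ points a cost of at most $\theta_v$ each. If $\theta_v=g(r)$, use the balls covering a largest candidate. Otherwise $f(v^+)=\hat f(v^+)$. Let $c$ be the largest cost of a point in an optimal solution of size $v^+$. Deleting that point gives

$$f(v^+)-c\ \ge\ f(v^+-1)\ \ge\ \hat f(v^+-1)=f(v^+)-\theta_v ,$$

so $c\le\theta_v$, as claimed.

By Lemma 1(a), each layer ending at or before $v$ therefore costs at most $\theta_v$ times its size. This proves (ii). It also bounds the cost of the first $v$ positions by $f(v^-)+(v-v^-)\theta_v=\varphi(v)$, which proves (i). □

To cover a number of points that falls between two levels, we complete a prefix with small cells located further to the right, where prices are higher. The next lemma arranges that the smaller a cell is, the more rarely it has to be provided.

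**Lemma 3.** *Let $0\le\theta_{a+1}\le\dots\le\theta_{a'}\le\bar\theta$, and let $\ell\ge1$ be a power of two. There is a set $V\subseteq\{a,\dots,a'\}$ containing $a$ and $a'$, with $|V|\le5\ell+1$, that has the following property. For every $m\in(a,a']$, there are $v\in V$ with $v\le m$ and a family $\mathcal F$ of cells to the right of $v$, of total length at least $m-v$, such that*

$$\sum_{(u,u']\in\mathcal F}(u'-u)\theta_{u'}\ \le\ \sum_{u=v+1}^m\theta_u+\frac{12\,\bar\theta\,(a'-a)}{\ell^2}.$$

*Proof.* If $a'-a\le\ell$, let $V$ contain every integer in the interval and take $v=m$. Otherwise, let $w$ be the power of two with $(a'-a)/\ell\le w<2(a'-a)/\ell$. For $1\le j\le\ell$, let $y_j$ be the last position of price at most $j\bar\theta/\ell$, or $a$ if there is none. Thus $y_\ell=a'$. Let $\nu(j)$ be the exponent of 2 in $j$.

Let $V$ consist of those of the following numbers that are integers in $[a,a']$:

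$$a+iw\ \ (i\ge0),\qquad y_j,\qquad y_j-w2^{-i}\ \ (0\le i\le2\nu(j)).$$

Since $\sum_{j\le\ell}\nu(j)=\ell-1$, we have $|V|\le5\ell+1$. Every cell has length at most $w$. Moreover, if $2^h$ divides $j$, every cell $(u,u']$ with $u'\le y_j$ satisfies

$$u'-u\le\max\{y_j-u',\ w4^{-h},\ 1\}.\tag{1}$$

To see this, put $D=y_j-u'$ and $\epsilon=\max\{w4^{-h},1\}$. The case $D\ge w$ is immediate. Otherwise, let $p\le w$ be the least power of two with $p>D$ and $p\ge\epsilon$. The number $y_j-p$ is in $V$ or is below $a$, so $u'-u\le p-D$. Either $p=\epsilon$ or $p\le2D$, and (1) follows.

*Choosing the cells.* Given $m$, let $v$ be the largest element of $V$ not exceeding $m$. Start with a *deficit* of $m-v<w$. Scan the cells to the right of $v$ in order. Take a cell whenever its length is at most the deficit, and subtract that length from the deficit.

Let $j$ be least with $y_j\ge m$. For $0\le h\le\log_2\ell$, let $j_h$ be the least multiple of $2^h$ that is at least $j$. Then $j_h\le\min\{\ell,\ j-1+2^h\}$.

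We claim that the deficit is at most $w4^{-h}$ when the scan reaches $y_{j_h}$. If no cell has been skipped, the deficit is zero, because $y_{j_h}\ge m$. Otherwise, let $(u,u']$ be the last skipped cell and let $\rho$ be the deficit when it was skipped. All later cells were taken, so $y_{j_h}-u'\le\rho<u'-u$. By (1),

$$\rho<u'-u\le\max\{w4^{-h},1\}.\tag{2}$$

As $\rho$ is an integer, the claim follows.

If a positive deficit remains at $a'$, also take the last skipped cell. By (2) with $2^h=\ell$, this cell covers the deficit and has length at most $w/\ell^2$. It contributes at most $\bar\theta w/\ell$ to the sum.

*Bounding the price.* Each position in $(v,m]$ has price at least $(j-1)\bar\theta/\ell$, since $y_{j-1}\le v$ when $j>1$. The cells taken during the scan have total length at most $m-v$. It therefore suffices to bound their excess over this base price.

Those up to $y_j$ have total excess at most $w\bar\theta/\ell$. Those between $y_{j_h}$ and $y_{j_{h+1}}$ have total length at most $w4^{-h}$, and excess at most $2^{h+1}\bar\theta/\ell$ per position. Including the final cell, the error is at most

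$$\frac{w\bar\theta}{\ell}\Big(2+\sum_{h\ge0}2^{1-h}\Big)=\frac{6w\bar\theta}{\ell}\le\frac{12\,\bar\theta\,(a'-a)}{\ell^2}.\qquad\square$$

*Proof of Theorem 2.* The hypotheses give $K\le z$ and $(K+s)Q\le K/k$.

Suppose first that $K<50k$. Peel with levels $m_0$ and $m_1$, using at most $2k+1$ clusters. By Lemma 1(a), the layers cover $m_1$ points at cost at most $f(m_0)+zg(r)$. The loss is thus at most $zg(r)$. This suffices, since $z\le2500/Q$ and $(K+s)Q\le50$.

Now suppose that $K\ge50k$. Put

$$L=\frac{K}{50k},\quad q=\Big\lfloor\frac K2\Big\rfloor,\quad S=s+q,\quad A=240000,\quad H=\max\Big\{1,\Big\lfloor\frac{(K+s)Q}{6A}\Big\rfloor\Big\}.$$

Then $S\ge(K+s)/3$ and $H\le L\le z$. Choose a power of two $\ell$ with $L/(2H)<\ell\le L/H$.

Call a price *low* if it is at most $2^{1-H}g(r)$. Divide the other prices into the $H-1$ classes $2^{-i}g(r)<\theta\le2^{1-i}g(r)$, for $1\le i<H$. Cut the possibly empty interval $(m_0,m_1-S]$ wherever the class changes, and also after every $\lceil z/H\rceil$ positions. This gives at most $2H$ ranges, each of length at most $2z/H$.

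Apply Lemma 3 to each range, with $\bar\theta$ the upper end of its class. The error in that range is at most

$$96\,\bar\theta zH/L^2=A\bar\theta H/Q.$$

Let $V$ consist of $m_0$ and the resulting sets, so that $|V|\le10L+1$. Apply Lemma 2. At least $\min\{z,S\}\ge q$ points remain. Make $q$ of them singletons and put the rest in one cluster. The number of clusters is at most $20kL+k+1+q\le K$.

Let $\mathcal I$ be a $(z,r)$-candidate of size $m$, and put $m'=m-S$. Because of the singletons, it suffices to cover $m'$ points with peeled clusters. If $m'\le m_0$, the first layer does so at cost $f(m_0)\le\Lambda_k(\mathcal I)$. Otherwise, Lemmas 2 and 3 do so at cost at most $\varphi(m')+A\bar\theta H/Q$, where $\bar\theta$ belongs to the range of $m'$. On the other hand,

$$\Lambda_k(\mathcal I)\ge\varphi(m)\ge\varphi(m')+S\theta_{m'} .$$

If $\theta_{m'}$ is not low, then $H\ge2$, and $A\bar\theta H/Q\le S\bar\theta/2\le S\theta_{m'}$. In this case there is no loss. If $\theta_{m'}$ is low, the loss is at most

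$$AH2^{1-H}g(r)/Q\le4Ae^{-H/2}g(r)/Q.$$

Since $H\ge(K+s)Q/(6A)-1$, the theorem follows. □

## 7. Non-robustness of Every Paradigm with Few Clusters

Each construction below is one dataset containing a nested sequence of candidates. We show that no partition with few clusters is good for all of them.

### SEPARATED CLUSTERS ON THE LINE

**Theorem 3.** *For all $g,k,z,K,s$ and $M\ge1$, there is a dataset $\mathcal X$ in $\mathbb R$ with the following property. For every randomized algorithm that outputs a $K$-clustering, some $z$-candidate is $(M,s)$-served with probability at most*

$$\frac{(K+k/2)^2+4Ks}{2kz}.$$

*The candidate consists of $k$ groups of equal size. The signal-to-noise ratio, and the separation of the groups relative to their diameters, can be made arbitrarily large.*

*Proof.* Let $T=\lfloor z/k\rfloor$, take any $N>K+s$, and put $n=k(N+T)$. Choose $0=a_0<a_1<\dots<a_{T+1}$ with increasing gaps such that

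$$g\big((a_{t+1}-a_t)/2\big)>M\big(n\,g(a_t)+1\big)\qquad(0\le t\le T).$$

Group $i\le k$ has $N$ points of index 0 at $ia_{T+1}$. For each $1\le t\le T$, it also has one point of index $t$ at $ia_{T+1}+a_t$. Let $\mathcal I_t$, for $0\le t\le T$, consist of all points of index at most $t$. This is a $z$-candidate with $\Lambda_k(\mathcal I_t)\le n\,g(a_t)$. Taking $N$ and then $a_{T+1}$ large gives the last assertion of the theorem.

By the choice of gaps, every non-singleton cluster in a witness for $\mathcal I_t$ lies within $\mathcal I_t$ and within one group.

Fix a $K$-clustering with $q$ singletons that serves $G\ge1$ of the sets $\mathcal I_t$. Let $F_i$ be the set of largest indices of its non-singleton clusters that lie within group $i$. Then $\sum_i|F_i|\le K-q$.

If $\mathcal I_t$ is served, the non-singleton clusters of its witness miss at most $s+q<N$ of its points. Hence $f_i(t)=\max(F_i\cap[0,t])$ exists for each $i$. Those clusters miss the points of group $i$ with index in $(f_i(t),t]$, so

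$$\sum_{i=1}^k\big(t-f_i(t)\big)\le s+q.\tag{3}$$

For fixed $i$, classify the served indices $t$ by the value of $f_i(t)$. A class of $y$ indices contributes at least $y(y-1)/2$ to $\sum_t(t-f_i(t))$. Summing (3) over the served indices and applying Cauchy–Schwarz twice gives

$$G(s+q)\ \ge\ \frac12\sum_{i=1}^k\Big(\frac{G^2}{|F_i|}-G\Big)\ \ge\ \frac12\Big(\frac{G^2k^2}{K-q}-kG\Big).$$

Therefore $Gk^2\le(K-q)(2s+2q+k)\le2Ks+\frac12(K+k/2)^2$. Since $T+1>z/k$, the fraction $G/(T+1)$ is at most the stated bound. Averaging over the algorithm's randomness completes the proof. □

### THE SHARP CONSTANT

For $s=0$, Theorems 1 and 3 differ asymptotically by a factor of $\sqrt2$. All candidates in Theorem 3 share the same $k$ groups. We close the gap, for a fast-growing $g$, by giving each candidate its own independent grouping.

**Theorem 4.** *Let $g(x)=e^x-1$, $z\ge k$ and $w=\lceil(k^2z)^{1/3}\rceil$. Suppose that $1\le K\le2\sqrt{kz}-7w$. For every $M\ge1$, there is a dataset in a finite metric space such that no $K$-clustering $(M,0)$-serves all $z$-candidates. The ratio $n/z$ can be made arbitrarily large.*

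*Proof.* The hypotheses give $k\le w\le z$ and $z>4k$. Let $T=\lfloor z/w\rfloor$. Let $\mathcal X$ consist of distinct points divided into sets $X_0,\dots,X_T$, where $|X_0|\ge z$ is arbitrary and $|X_t|=w$ for $t\ge1$. For $1\le t\le T$, the set $\mathcal I_t=X_0\cup\dots\cup X_t$ is a $z$-candidate. Partition it into $S_{t,1},\dots,S_{t,k}$ by assigning each point uniformly at random, independently for all points and all $t$.

Let $E$ consist of $\mathcal X$ and new points $\mu_{t,i}$. Choose $\tau$ with $e^\tau>2Mn$. Set $d(x,\mu_{t,i})=(T+t)\tau$ for $x\in S_{t,i}$, and let all other distances between distinct points be $(2T+1)\tau$. Nonzero distances are within a factor of two of each other, so $d$ is a metric.

Since $g(x+\tau)\ge e^\tau g(x)$ and $g(\tau)\ge1$,

$$M(\Lambda_k(\mathcal I_t)+1)\le2Mn\,g((T+t)\tau)<g((T+t+1)\tau).$$

Thus each non-singleton cluster in a witness for $\mathcal I_t$ is contained in some $S_{t',i}$ with $t'\le t$.

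For a set $F$ of pairs $(t,i)$, let $U_t$ count the points of $X_1\cup\dots\cup X_t$ that lie in no $S_{t',i}$ with $(t',i)\in F$ and $t'\le t$. Call $F$ *successful* if $U_t\le K-|F|$ for every $t$.

Suppose that a $K$-clustering serves every $\mathcal I_t$. For each non-singleton cluster contained in some $S_{t,i}$, put such a pair with least $t$ into $F$. The clustering has at most $K-|F|$ singletons, so $F$ is successful. It remains to show that, with positive probability, no $F$ is successful.

Fix $F$ with $h=K-|F|\ge0$, and let $a_t$ be the number of its pairs with first coordinate $t$. Put $U_0=0$ and $Y_t=U_{t-1}+w-U_t$. Given the earlier partitions, $Y_t$ is binomial with parameters $U_{t-1}+w$ and $a_t/k$. Let $Y=\sum_tY_t\mathbf 1[U_{t-1}\le h]$. Conditioning successively, for $\lambda>0$ we obtain

$$\mathbb E\,e^{\lambda Y}\le\exp\Big((e^\lambda-1)\frac{(h+w)|F|}{k}\Big)\le\exp\big((e^\lambda-1)\xi\big),\qquad\text{where }\xi=\frac{(K+w)^2}{4k}.$$

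If $F$ is successful, then $Y=Tw-U_T\ge z-w-K\ge y$, where $y=z-2\sqrt{kz}>0$. Also, $\sqrt{ky}\ge\sqrt{kz}\cdot y/z=\sqrt{kz}-2k$. Hence

$$\sqrt k\,\big(\sqrt y-\sqrt\xi\big)\ \ge\ \sqrt{kz}-2k-\frac{K+w}2\ \ge\ w .$$

Choose $e^\lambda=\sqrt{y/\xi}>1$. Markov's inequality, together with $\lambda\ge1-e^{-\lambda}$, gives

$$\Pr[F\text{ is successful}]\le e^{(e^\lambda-1)\xi-\lambda y}\le e^{-(\sqrt y-\sqrt\xi)^2}\le e^{-w^2/k}\le e^{-kT}.$$

The last step uses $w^3\ge k^2z$. There are only $2^{kT}$ sets $F$, so the union bound completes the proof. □

### BOUNDED RADIUS

The next theorem matches both factors in Theorem 2.

**Theorem 5.** *Let $K\ge k$ and $K(K+s)\le kz/144$. For all $g$ and $r$, there is a dataset in a finite metric space such that no $K$-clustering makes every $(z,r)$-candidate $(\beta,s)$-cost-robust, where*

$$\beta=\frac{g(r)}{3600\,Q}\,e^{-1296(K+s)Q}.$$

*For $k$-means, the same holds in Euclidean space of dimension $\lfloor z/k\rfloor$. The candidates used consist of $k$ groups of equal size, with arbitrarily large separation and signal-to-noise ratio.*

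*Proof.* Put

$$P=K+s,\qquad T=\Big\lfloor\frac zk\Big\rfloor,\qquad h=\Big\lfloor\frac z{8K}\Big\rfloor,\qquad\eta=\max\Big\{\frac kz,\frac{16P}{kh^2}\Big\}.$$

The hypotheses give $k\le K\le P\le z/144$, and hence $h\ge z/(9K)$. It follows that

$$\eta h\le1\qquad\text{and}\qquad\eta T\le1+1296PQ.\tag{4}$$

Each of $k$ groups has $N\ge1$ points of weight 0, located at a hub. For each $1\le t\le T$, it also has one *leaf* of index $t$ and weight $\omega_t=g(r)e^{-\eta(T-t)}$. Weights only specify the geometry, and every point counts once. Write $\omega(x)$ for the weight of a point and $\omega(C)$ for the total weight of a set.

Distinct locations $x,y$ in one group are at distance $g^{-1}(\max\{\omega(x),\omega(y)\})$. Different groups are at distance $D\ge r$, where $g(D/2)>\omega(\mathcal X)+\beta$. These locations form an ultrametric space $E$. Both $D$ and $N$ may be arbitrarily large.

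Call a cluster *pure* if it lies in one group. Each leaf of a pure cluster $C$ costs at least its weight, unless it is the center. Therefore

$$\Lambda(C)\ge\omega(\tilde C),\tag{5}$$

where $\tilde C$ is $C$ with one heaviest point deleted.

For Euclidean $k$-means, place the hubs at least $D+2r$ apart in $\mathbb R^T$, and displace leaf $t$ from its hub by $\sqrt{\omega_t}$ along axis $t$. By orthogonality, a pure cluster costs $(1-1/|C|)\,\omega(C)$, so (5) holds again.

Let $\mathcal I_t$ consist of the hub points and all leaves of index at most $t$. It is a $(z,r)$-candidate with $\Lambda_k(\mathcal I_t)\le\omega(\mathcal I_t)$. Suppose that a $K$-clustering makes every $\mathcal I_t$ $(\beta,s)$-cost-robust. By the choice of $D$, witnesses contain only pure clusters. Since $\mathcal I_T=\mathcal X$, all but at most $s$ points lie in pure clusters.

Say that a pure cluster $C$ *straddles* $t$ if $\tilde C$ has at least $h$ leaves of index below $t$ and at least $h$ of index above $t$. If $\tilde C$ has $y$ leaves, their indices are distinct, so $C$ straddles at least $y-2h$ indices. The number of straddling pairs $(C,t)$ is therefore at least

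$$kT-s-K-2hK\ \ge\ z-2P-z/4\ \ge\ z/2\ \ge\ kT/2 .$$

Fix an index $t$ straddled by at least $k/2$ clusters. Let $\mathcal C^*$ be a witness for $\mathcal I_t$, and let $W=\bigcup_{C\in\mathcal C^*}\tilde C$. Then $|W|\ge|\mathcal I_t|-P$. Weights are at most $\omega_t$ inside $\mathcal I_t$ and larger outside it, so (5) yields

$$\beta\ \ge\ \omega(W)-\omega(\mathcal I_t)=\sum_{x\in W\triangle\mathcal I_t}|\omega(x)-\omega_t|+\omega_t\big(|W|-|\mathcal I_t|\big).$$

A straddling cluster in $\mathcal C^*$ places at least $h$ leaves in $W\setminus\mathcal I_t$. One outside $\mathcal C^*$ places at least $h$ leaves of index below $t$ in $\mathcal I_t\setminus W$. In either case these leaves have distinct indices. By (4), they contribute at least

$$\omega_t\sum_{i=1}^h(1-e^{-\eta i})\ge\omega_t\,\eta h^2/4 .$$

Using the definition of $\eta$ and (4), we conclude that

$$\beta\ \ge\ \omega_t\Big(\frac{k\eta h^2}{8}-P\Big)\ \ge\ g(r)e^{-\eta T}\,\frac{k\eta h^2}{16}\ \ge\ \frac{g(r)}{1296\,Q}\,e^{-1-1296PQ}.$$

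Since $1296e<3600$, this contradicts the definition of $\beta$. □

Note that for $K=k+1$, $s=0$ and $z\ge576k$, Theorem 5 gives a loss of $\Omega(g(r)z)$. No paradigm with one garbage cluster can therefore avoid the linear dependence on the amount of noise in the guarantee of Ben-David & Haghtalab (2014).

## 8. Comparing the Bounds

Let $K^*_g(k,z,s)$ be the least $K$ such that every dataset, in every metric space, has a $K$-clustering that makes all its $z$-candidates $(0,s)$-cost-robust.

**Corollary 1.** *Let $z\ge k$. For every $g$,*

$$\sqrt{2kz}-k/2\ \le\ K_g^*(k,z,0)\ \le\ 2\sqrt{kz}+k,$$

*and $K^*_g(k,z,s)=\Theta(\min\{\sqrt{kz},\,kz/s\})$ for $1\le s\le z$. For $g(x)=e^x-1$,*

$$K^*_g(k,z,0)=\big(2+O((k/z)^{1/6})\big)\sqrt{kz}.$$

*Proof.* Theorem 1 gives the upper bounds. Theorem 3 forces $(K+k/2)^2+4Ks\ge2kz$. This gives the first lower bound when $s=0$. For $s\ge1$, it implies that $K\ge\sqrt{kz}/2$ or $K\ge kz/(4s)$. The last lower bound is Theorem 4. □

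In particular, with slack $\varepsilon z$, where $0<\varepsilon\le1$ and $z\ge k/\varepsilon^2$, it takes $\Theta(k/\varepsilon)$ clusters to match trimmed $k$-means at all trimming levels up to $z$.

Next, let $\beta^*$ be the least loss that $K$ clusters can guarantee with slack $s$, over all metric spaces, datasets and $(z,r)$-candidates. Theorems 2 and 5 give the following.

**Corollary 2.** *There are absolute constants $c,C>0$ such that, for every $g$ and $r$, if $K\ge2k+1$ and $K(K+s)\le kz/144$, then*

$$c\,\frac{k^2z}{K^2}\exp\Big(-C\frac{(K+s)K^2}{k^2z}\Big)\ \le\ \frac{\beta^*}{g(r)}\ \le\ C\,\frac{k^2z}{K^2}\exp\Big(-c\frac{(K+s)K^2}{k^2z}\Big).$$

**Example 1.** *Consider 10-means with up to 100,000 noise points and no slack. The $p$-Increased paradigm can incur an arbitrarily large loss for every $p<100{,}000$. By Theorem 1, a total of 2,010 clusters suffices for zero loss on every input. By Theorem 3, no deterministic algorithm with 1,409 clusters has bounded loss, even on the line.*

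## 9. Concluding Remarks

We have determined how spare clusters trade against cost-robustness. For $z\ge k$ noise points, $\Theta(\sqrt{kz})$ clusters are necessary and sufficient to remove the loss. Between $2k+1$ and $\sqrt{kz}/12$ clusters, for clean data in $k$ balls of known radius, we have identified the optimal loss up to constants in the leading factor and in the exponent.

The threshold constant 2 is optimal over the class of centroid objectives. For $k$-means itself, our bounds place it between $\sqrt2$ and 2, and its value remains open. We also leave open whether $O(\sqrt{kz})$ lossless clusters can be found in polynomial time when $z$ is much smaller than $n$.
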